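\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,bm,booktabs}

\begin{document}
\title{Facility Assignment with Fair Cost Sharing: The Trade-off between Equilibrium and Strategyproofness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Trade-off between Equilibrium and Strategyproofness}
\institute{}
\maketitle

\begin{abstract}
Agents on the real line are served by facilities at given positions. Each agent pays her distance to her facility and an equal share of its building cost. Ma, Xiao, Bai and Cheng showed that a pure Nash equilibrium of this game can be computed in polynomial time when the agents' positions are known. Separately, they studied strategyproof mechanisms for private positions. We ask whether an equilibrium can be computed from private positions without rewarding false reports.

Consider possibly randomized mechanisms that always output a \((1+\varepsilon)\)-approximate pure Nash equilibrium of the reported game. The \emph{incentive ratio} of such a mechanism is the worst-case factor by which an agent can reduce her expected cost by misreporting. We prove that, for all \(n\ge2\) agents and all \(\varepsilon\ge0\), the best achievable incentive ratio is
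\[
1+\Theta\bigl(\min\{\,n,\ 1/\sqrt{\varepsilon},\ 1/\varepsilon\,\}\bigr).
\]
In particular, every rule that selects exact equilibria can be manipulated by a factor of \(\Omega(n)\), and no finite \(\varepsilon\) permits strategyproofness in expectation. The lower bounds use at most seven facilities and do not assume anonymity. The matching mechanisms use polynomially many arithmetic operations. For \(0<\varepsilon<2\) the matching mechanism is randomized, and our deterministic upper bound in this range is \(O(\min\{n,1/\varepsilon\})\).
\end{abstract}

\section{Introduction}
We study the one-dimensional Facility Assignment Game with Fair Cost Sharing (FAG-FCS) of Ma, Xiao, Bai and Cheng~\cite{ma}. The game has \(n\) agents and \(m\) facilities, all on a line. Every agent uses one facility. She pays her distance to it, and she splits its building cost equally with its other users. Villages along a road that pay jointly for pumping stations are a typical example.

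Ma et al.\ treat the game in two settings. In the first, positions are public and agents choose their facilities freely. They compute a pure Nash equilibrium (PNE) in polynomial time by minimizing Rosenthal's potential. In the second, positions are private and a mechanism imposes the assignment. They show that deterministic, anonymous and strategyproof mechanisms have unbounded approximation ratio for the social cost. They also give a family of strategyproof rank mechanisms, which send everybody to one facility.

A planner may face both difficulties at once: she has to ask the agents where they are, and she cannot force them to stay where she sends them. Neither solution then applies directly. A rank mechanism may send an agent arbitrarily far away although a cheap facility stands next to her. The equilibrium algorithm keeps the agents in place, but it takes their reports on trust. Since the game can have many equilibria, one might hope that a careful choice among them, or a lottery over them, would also discourage false reports.

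We show that every such choice fails by a factor linear in \(n\), which is the worst possible order. We then determine, up to constant factors, how much is recovered by accepting approximate equilibria.

\subsection{Contributions}
Call a mechanism \emph{\((1+\varepsilon)\)-stable} if, in every assignment it outputs, no agent at her reported position can reduce her cost by a factor greater than \(1+\varepsilon\) by changing her facility. Let \(\Gamma(n,\varepsilon)\) be the infimum of the incentive ratios of randomized \((1+\varepsilon)\)-stable mechanisms for \(n\) agents. We read \(1/0\) as \(+\infty\).

\begin{theorem}\label{thm:main}
For all \(n\ge2\) and \(\varepsilon\ge0\),
\[
\Gamma(n,\varepsilon)=1+\Theta\bigl(\min\{n,\ 1/\sqrt{\varepsilon},\ 1/\varepsilon\}\bigr),
\]
where the implied constants are absolute.
\end{theorem}

Our first lower bound, \(\Omega(\min\{n,1/\sqrt\varepsilon\})\), comes from an instance with seven facilities and two distinguished agents. In every approximate equilibrium one of the two has a high cost. However, either of them can shift her report slightly so that the game has a \emph{unique} approximate equilibrium, in which her cost is very low. Neither tie-breaking nor randomization can prevent this.

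Our second lower bound, \(1+\Omega(1/(1+\varepsilon))\), rules out exact strategyproofness for every finite \(\varepsilon\). For \(m=n=2\) it needs much less than stability. No mechanism that is strategyproof in expectation can keep every agent's expected cost within a fixed multiple of what she would pay on her own. This impossibility concerns individual costs, whereas that of~\cite{ma} concerns the social cost, and it covers randomized and non-anonymous mechanisms.

For small \(\varepsilon\), the matching mechanism minimizes a randomly perturbed potential over assignments whose open facilities are far apart. Without the perturbation it is deterministic and has incentive ratio \(O(1/\varepsilon)\). For \(\varepsilon\ge2\), a simple deterministic mechanism is asymptotically optimal. It also shows that the impossibility in~\cite{ma} depends on exact strategyproofness: for \(0<\delta\le2\), incentive ratio \(1+\delta\) is compatible with social cost approximation ratio \(O(n/\delta)\). We have not optimized the constants, and some are large.

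\subsection{Related Work}
\paragraph{Equilibria under Fair Cost Sharing}
FAG-FCS is a congestion game, so it has a PNE by Rosenthal~\cite{rosenthal}. Hansen and Telelis~\cite{hansen} study the quality of pure equilibria and approximate strong equilibria in its metric version. The closest work to ours is that of Ma et al.~\cite{ma}. We use their model, and our main mechanism is computed by a variant of their dynamic program. These works do not consider the incentive to misreport to an equilibrium algorithm.

\paragraph{Truthful Selection of Stable Outcomes}
Roth~\cite{roth} proved that no stable matching rule is strategyproof. Our first lower bound follows the outline of his argument: whichever stable outcome is chosen, some agent can misreport so that only an outcome she prefers remains stable. Our task is to realize this on a line, with a large gain, and for approximate equilibria.

Rogers and Roth~\cite{rogers} and Kearns et al.~\cite{kearns} use joint differential privacy to select approximate equilibria of congestion games in an approximately truthful way. Their guarantees are additive and require that one player has little effect on the cost of another. In FAG-FCS one agent can halve another's share.

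\paragraph{Mechanism Design without Money}
Approximate mechanism design without money goes back to Procaccia and Tennenholtz~\cite{procaccia}. Jackson and Nicol\`o~\cite{jackson} study strategyproof provision of a public good when agents care about the number of users. Bogomolnaia and Nicol\`o~\cite{bogomolnaia} study stable and strategyproof assignment to facilities under congestion, where additional users are harmful. Both works are axiomatic. The incentive ratio was introduced for markets by Chen, Deng and Zhang~\cite{chen}. Aziz, Lederer and Vollen~\cite{aziz} recently applied it to budget division.

\section{Preliminaries}
We follow the notation of~\cite{ma}. An \emph{environment} consists of facility positions \(\ell_1,\dots,\ell_m\in\mathbb R\) and building costs \(b_1,\dots,b_m>0\). It is public. The agents have a position profile \(\mathbf x\in\mathbb R^n\). In an \emph{assignment} \(\mathbf s\in[m]^n\), the \emph{load} \(n_j(\mathbf s)\) is the number of agents at facility \(j\), and \(j\) is \emph{open} if its load is positive. The cost of agent \(i\) is
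\[
c_i(x_i,\mathbf s)=|x_i-\ell_{s_i}|+\frac{b_{s_i}}{n_{s_i}(\mathbf s)} .
\]
The second term is her \emph{share}. The \emph{social cost} is the sum of the agents' costs. The \emph{stand-alone cost} of agent \(i\) is \(\min_j(|x_i-\ell_j|+b_j)\).

\begin{definition}[approximate PNE]
Let \(\alpha\ge1\). An assignment \(\mathbf s\) is an \(\alpha\)-PNE of \(\mathbf x\) if \(c_i(x_i,\mathbf s)\le\alpha\,c_i(x_i,(j,\mathbf s_{-i}))\) for all \(i\in[n]\) and \(j\in[m]\).
\end{definition}
Every \(\alpha\)-PNE satisfies
\begin{equation}\label{eq:basic}
c_i(x_i,\mathbf s)\le\alpha\Bigl(|x_i-\ell_j|+\frac{b_j}{\max\{1,n_j(\mathbf s)\}}\Bigr)
\qquad\text{for all } i\in[n],\ j\in[m].
\end{equation}

A \emph{mechanism} \(f\) maps an environment and a reported profile \(\mathbf x\) to a random assignment \(f(\mathbf x)\).

\begin{definition}[stability]
A mechanism \(f\) is \(\alpha\)-stable if, for every environment and every \(\mathbf x\), the assignment \(f(\mathbf x)\) is an \(\alpha\)-PNE of \(\mathbf x\) with probability one.
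\end{definition}

\begin{definition}[approximate strategyproofness]
A mechanism \(f\) is \(\gamma\)-strategyproof if, for every environment, profile \(\mathbf x\), agent \(i\) and report \(y\in\mathbb R\),
\[
\mathbb E\bigl[c_i(x_i,f(\mathbf x))\bigr]\le\gamma\cdot\mathbb E\bigl[c_i(x_i,f(y,\mathbf x_{-i}))\bigr].
\]
The least such \(\gamma\) is the incentive ratio of \(f\). It is at least \(1\).
\end{definition}

Rosenthal's potential~\cite{rosenthal} for the profile \(\mathbf x\) is
\[
\Phi_{\mathbf x}(\mathbf s)=\sum_{j\in[m]}\ \sum_{h=1}^{n_j(\mathbf s)}\frac{b_j}{h}+\sum_{i\in[n]}|x_i-\ell_{s_i}| .
\]
When one agent changes her facility, \(\Phi_{\mathbf x}\) changes by the same amount as her cost.

A statement marked with \(\clubsuit\) is proved in the appendix.

\section{Lower Bounds for Stable Mechanisms}
This section proves two lower bounds, one for small \(\varepsilon\) and one for large \(\varepsilon\).

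\begin{theorem}\label{thm:lb1}
Let \(n\ge2\) and \(\varepsilon\ge0\). Every \((1+\varepsilon)\)-stable mechanism for \(n\) agents has incentive ratio at least \(\min\{n,1/\sqrt\varepsilon\}/10400\), even on environments with seven facilities.
\end{theorem}

\begin{theorem}\label{thm:lb2}
Let \(n\ge2\) and \(\varepsilon\ge0\). Every \((1+\varepsilon)\)-stable mechanism for \(n\) agents has incentive ratio at least \(1+\frac1{12(\varepsilon+4)}\), even on environments with three facilities.
\end{theorem}

\subsection{An Instance in Which Either of Two Agents Can Dictate the Equilibrium}
We build a chain of six facilities with an agent \(p\) near the left end and an agent \(q\) near the right end. If \(p\) uses the leftmost facility, a cascade of forced moves empties the rightmost one and then brings \(N\) agents to share \(p\)'s building cost. Agent \(q\) can start the opposite cascade. The difficulty is that every other agent must move one way in the first cascade and the other way in the second, with a strict gain both times. We achieve this by letting the agents move in two different traversal orders of a forest.

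\paragraph{Facilities}
Let \(N\ge1\) be an integer, and put \(T=16N+2\) and \(M=10T\). Assume \(n\ge41T\). For \(j\in[6]\), let \(\ell_j=j\), and let
\[
b_1=b_6=1-1/M,\qquad b_2=b_5=0.3,\qquad b_3=b_4=0.2 .
\]
A seventh facility has \(\ell_7=12\) and \(b_7=1\). For \(g\in[5]\), \emph{gap} \(g\) is the interval \([g,g+1]\). One of its endpoints is an odd facility and the other is an even facility.

\paragraph{Agents}
We place \(M\) agents at each of the facilities \(2,3,4,5\), and \(n-41T\) agents at facility \(7\). These are the \emph{anchors}. The remaining \(T\) agents form the set \(A\) of \emph{mobile} agents. Each of them belongs to a gap.
\begin{itemize}
\item Agent \(p\) is in gap \(1\), at \(x_p=1+1/M\). Agent \(q\) is in gap \(5\), at \(x_q=6-1/M\).
\item The forest \(P\) consists of \(N\) rooted trees with eight agents each. The root of a tree is in gap \(5\). She has one child, in gap \(4\). This child has two children in gap \(3\), and each of those has two children in gap \(2\).
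\item The forest \(Q\) has the same shape, with gaps \(1,2,3,4\) in place of \(5,4,3,2\).
\end{itemize}
The members of \(P\cup Q\) are the \emph{tree agents}. Their exact positions are fixed below.

For \(U\subseteq A\), let \(\mathbf s^U\) be the following assignment. Anchors use the facility at their own position. A mobile agent uses the odd endpoint of her gap if she is in \(U\), and the even endpoint otherwise. For \(a\in A\) and \(U\subseteq A\setminus\{a\}\), define
\[
D_a(U)=(\text{share of }a\text{ in }\mathbf s^U)-(\text{share of }a\text{ in }\mathbf s^{U\cup\{a\}}).
\]
This quantity depends on the agents' gaps but not on their exact positions.

\paragraph{Two orders}
Number the trees of each forest and the children of each node. The \emph{forward postorder} visits trees and subtrees in increasing order and lists each node after her descendants. The \emph{backward postorder} does the same in decreasing order. Thus a node follows her descendants in both, while two nodes of a forest neither of whom descends from the other appear in opposite orders. Define two orders on \(A\):
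\begin{align*}
\prec_+:&\quad p,\quad P\text{ in forward postorder},\quad q,\quad Q\text{ in forward postorder};\\
\prec_-:&\quad q,\quad Q\text{ in backward postorder},\quad p,\quad P\text{ in backward postorder}.
\end{align*}
Let \(U_a^+\) be the set of agents \emph{before} \(a\) in \(\prec_+\), and let \(U_a^-\) be the set of agents \emph{after} \(a\) in \(\prec_-\). The first cascade adds agents to \(U\) in the order \(\prec_+\), and the second removes them in the order \(\prec_-\). So \(U_a^+\) and \(U_a^-\) are the states that \(a\) faces when her turn comes.

\begin{lemma}[\(\clubsuit\)]\label{lem:gap}
For every tree agent \(a\), the function \(D_a\) is nondecreasing under inclusion. Moreover, \(|D_a(U_a^+)|\le1/2\), \(|D_a(U_a^-)|\le1/2\), and
\[
D_a(U_a^+)-D_a(U_a^-)>0.03/M^2 .
\]
\end{lemma}

We place each tree agent \(a\) in her gap so that her distance to the odd endpoint minus her distance to the even endpoint equals
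\[
\theta_a=\tfrac12\bigl(D_a(U_a^+)+D_a(U_a^-)\bigr).
\]
Since \(|\theta_a|\le1/2\), both distances lie in \([1/4,3/4]\). This completes the profile \(\mathbf x\). Let \(\mathbf x^p\) be obtained from \(\mathbf x\) by moving \(p\) to position \(1\), and let \(\mathbf x^q\) be obtained from \(\mathbf x\) by moving \(q\) to position \(6\).

\begin{lemma}[\(\clubsuit\)]\label{lem:cascade}
Let \(\varepsilon\le1/(200M^2)\) and \(\mathbf y\in\{\mathbf x,\mathbf x^p,\mathbf x^q\}\). Every \((1+\varepsilon)\)-PNE of \(\mathbf y\) equals \(\mathbf s^U\) for a set \(U\subseteq A\) with the following properties:

\textbf{\textup{(P1)}} if \(\mathbf y=\mathbf x^p\) then \(p\in U\), and if \(\mathbf y=\mathbf x^q\) then \(q\notin U\);

\textbf{\textup{(P2)}} if \(\mathbf y\ne\mathbf x^q\) and \(p\in U\), then \(U=A\);

\textbf{\textup{(P3)}} if \(\mathbf y\ne\mathbf x^p\) and \(q\notin U\), then \(U=\emptyset\).
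\end{lemma}

\begin{proof}[of Theorem~\ref{thm:lb1}]
Let \(\mu=\min\{n,1/\sqrt\varepsilon\}\) and \(N=\lfloor\mu/2600\rfloor\). It suffices to show that the incentive ratio is at least \((N+1)/4\), which is trivial if \(N=0\). If \(N\ge1\), then \(T\le18N\). Hence \(41T\le738N\le n\), and \(200M^2\le200(180N)^2\le(2600N)^2\le1/\varepsilon\). So the construction and Lemma~\ref{lem:cascade} apply.

Let the true profile be \(\mathbf x\). By (P2), every \((1+\varepsilon)\)-PNE of \(\mathbf x\) assigns \(p\) to facility \(2\) or \(q\) to facility \(5\). That agent travels \(1-1/M\) and the other travels at least \(1/M\), so their costs add up to at least \(1\). One of the two therefore has expected cost at least \(1/2\).

Suppose it is \(p\). If she reports \(1\), then by (P1) and (P2) the mechanism must output \(\mathbf s^A\). There she shares facility \(1\) with the \(N\) roots of \(Q\), and her true cost is at most \(1/M+1/(N+1)\le2/(N+1)\). Suppose it is \(q\). If she reports \(6\), then by (P1) and (P3) the output is \(\mathbf s^\emptyset\). There she shares facility \(6\) with the \(N\) roots of \(P\), and the same bound holds. In both cases the agent gains a factor of at least \((N+1)/4\).
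\qed
\end{proof}

\subsection{A Lower Bound for Arbitrarily Weak Stability}
For large \(\varepsilon\) we use only one consequence of stability: an agent who reports the position of a facility is not sent to a very distant one.

\begin{lemma}[\(\clubsuit\)]\label{lem:two}
Let \(m=n=2\), \(\ell_1=-L\), \(\ell_2=L\) and \(b_1=b_2=2\), where \(L\ge1\). Restrict true and reported positions to \(\{\pm L,\pm1/4\}\). Suppose that \(f\) is \(\gamma\)-strategyproof and that an agent who reports the position of one facility is always assigned to the other with probability at most \(\lambda\). Then
\[
\gamma\ge1+\frac{1-22\lambda}{12(L+3)} .
\]
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:lb2}]
Let \(\alpha=1+\varepsilon\), and take the instance of Lemma~\ref{lem:two} with \(L=\alpha\). Add a third facility of cost \(2\) at a position greater than \(L+\alpha(L+2)\), and place the other \(n-2\) agents there.

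By~\eqref{eq:basic}, in an \(\alpha\)-PNE the first two agents pay at most \(\alpha(L+2)\) and the others pay at most \(2\alpha\). So the third facility is used by exactly the other \(n-2\) agents, and the mechanism induces one for two agents and two facilities. An agent at \(\pm L\) pays at most \(2\alpha\), whereas the opposite facility would cost her more than \(2L=2\alpha\). Lemma~\ref{lem:two} with \(\lambda=0\) gives the bound.
\qed
\end{proof}

\begin{corollary}\label{cor:ir}
Let \(m=n=2\) and \(\alpha\ge1\). Suppose that, in every environment and at every profile, a mechanism gives each truthful agent an expected cost of at most \(\alpha\) times her stand-alone cost. Then its incentive ratio is at least \(1+1/(1128\alpha)\).
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:two} with \(L=44\alpha\). An agent at \(\pm L\) has expected cost at most \(2\alpha\), so we may take \(\lambda=\alpha/L=1/44\). Finally, \(24(44\alpha+3)\le1128\alpha\).
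\qed
\end{proof}

\section{Design of Stable Mechanisms with Optimal Incentive Ratio}
We now match these bounds up to constant factors. Most of the work goes into the range of small \(\varepsilon\).

\begin{theorem}\label{thm:ub}
For every \(0<\varepsilon\le2\) and any \(n\) and \(m\), there is a randomized \((1+\varepsilon)\)-stable mechanism with incentive ratio \(O(1/\sqrt\varepsilon)\), and a deterministic one with incentive ratio \(O(1/\varepsilon)\). Both use a number of arithmetic operations that is polynomial in \(n\) and \(m\).
\end{theorem}

\subsection{The Perturbed Potential Mechanism}
By~\eqref{eq:basic}, a misreport brings a large gain only if it gives the agent a heavily loaded facility very close to her true position. We handle this in two ways. An agent who is extremely close to a facility is treated as if she stood on it, and then no report supports that facility more than the truthful one. For an agent who is only moderately close, a small random discount on the facilities around her makes it unlikely that her report decides whether one of them is heavily loaded.

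Fix an integer \(k\ge100\), and let \(\eta=1/k^2\).

\paragraph{Thinning}
We first discard facilities greedily, in the style of Mettu and Plaxton~\cite{mettu}. Scan them in nondecreasing order of building cost. Keep \(j\) unless some facility \(u\) kept earlier satisfies \(|\ell_u-\ell_j|+b_u\le(1+\eta)b_j\). The set \(F\) of kept facilities satisfies
\begin{align}
&\text{for every } w\in[m] \text{ there is } u\in F \text{ with } |\ell_u-\ell_w|+b_u\le(1+\eta)b_w, \label{eq:cover}\\
&|\ell_j-\ell_u|>|b_j-b_u|+\eta\max\{b_j,b_u\}\quad\text{for all distinct } j,u\in F. \label{eq:lip}
\end{align}
Distinct facilities \(j,u\in F\) \emph{conflict} if \(|\ell_j-\ell_u|\le\max\{b_j,b_u\}/10\). An assignment is \emph{separated} if its open facilities lie in \(F\) and no two of them conflict. For example, sending everybody to one facility of \(F\) is separated.

\paragraph{Rounding}
For \(x\in\mathbb R\), put \(\tilde x=\ell_j\) if some \(j\in F\) has \(|x-\ell_j|\le\eta b_j/2\), and put \(\tilde x=x\) otherwise. By~\eqref{eq:lip} there is at most one such \(j\).

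\paragraph{Groups}
Let \(Z\) be a maximal subset of \(F\) in which distinct \(z,z'\) satisfy \(|\ell_z-\ell_{z'}|>\max\{b_z,b_{z'}\}/k\). The \emph{group} of \(z\in Z\) is
\[
G_z=\{j\in F:|\ell_j-\ell_z|\le3b_z/k\}.
\]
The sets \(F\), \(Z\) and \(G_z\) are chosen from the environment alone.

\begin{lemma}[\(\clubsuit\)]\label{lem:geo}
The rounding and the groups have the following properties:

\textbf{\textup{(P4)}} \(|x-\tilde x|\le\eta(b_j+|x-\ell_j|)\) for all \(x\in\mathbb R\) and \(j\in F\);

\textbf{\textup{(P5)}} \(0.97b_z\le b_j\le1.03b_z\) for \(j\in G_z\), and any two distinct members of \(G_z\) conflict;

\textbf{\textup{(P6)}} every facility lies in at most seven groups;

\textbf{\textup{(P7)}} for every \(x\in\mathbb R\), some group contains all \(j\in F\) with \(|x-\ell_j|<b_j/(2k)\).
\end{lemma}

\begin{definition}[perturbed potential mechanism]\label{def:mech}
Draw \(\xi_z\) uniformly from \([0,1]\), independently for \(z\in Z\). For \(j\in F\), put \(\omega_j=\sum_{z:\,j\in G_z}\xi_z\eta b_z\). Given the reports \(\mathbf x\), minimize
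\[
\Psi(\mathbf s)=\Phi_{\tilde{\mathbf x}}(\mathbf s)-\sum_{j\in F}\omega_j\min\{n_j(\mathbf s),2k\}
\]
over separated assignments. Take the lexicographically smallest load vector of a minimizer. Sort the agents by rounded position, breaking ties by index, and fill the facilities from left to right according to this load vector.
\end{definition}

For given loads, the sorted assignment minimizes the total distance, so the output is itself a minimizer of \(\Psi\). By (P5) and (P6), we have \(0\le\omega_j\le8\eta b_j\).

The discount and the rounding error are small compared with building costs, but need not be small compared with shares. The restriction to separated assignments makes up for this: it ensures that an agent with a tiny cost has no comparably cheap alternative.

\begin{lemma}[\(\clubsuit\)]\label{lem:stable}
For every value of \(\bm\xi\), the output is a \((1+209\eta)\)-PNE of the reported profile. It can be found with a number of arithmetic operations polynomial in \(n\) and \(m\).
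\end{lemma}

We turn to incentives. Put \(\alpha=1+209\eta\le1.021\). Fix an agent \(i\) with true position \(x\), a report \(y\), and the reports of the others. For a given \(\bm\xi\), let \(\mathbf s\) and \(\mathbf s'\) be the outputs when she reports \(x\) and \(y\), respectively. Let \(c\) and \(c'\) be her true costs in them. Write \(\Psi_w\) for the objective when her rounded position is \(w\).

The next lemma is a monotonicity property in the sense of Maskin~\cite{maskin}.

\begin{lemma}\label{lem:mono}
Fix \(\bm\xi\) and let \(j=s_i'\). Then:

\textbf{\textup{(P8)}} if \(\tilde x=\ell_j\), then \(c\le\alpha c'\);

\textbf{\textup{(P9)}} \(\Psi_{\tilde x}(\mathbf s')\le\Psi_{\tilde x}(\mathbf r)+2|\tilde x-\ell_j|\) for every separated assignment \(\mathbf r\).
\end{lemma}
\begin{proof}
For a separated \(\mathbf r\), the inequality \(|\ell_j-\ell_{r_i}|\ge|\tilde y-\ell_{r_i}|-|\tilde y-\ell_j|\) gives
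\[
\Psi_{\ell_j}(\mathbf r)-\Psi_{\ell_j}(\mathbf s')\ \ge\ \Psi_{\tilde y}(\mathbf r)-\Psi_{\tilde y}(\mathbf s')\ \ge\ 0 .
\]
So \(\mathbf s'\) minimizes \(\Psi_{\ell_j}\), and every minimizer of \(\Psi_{\ell_j}\) also minimizes \(\Psi_{\tilde y}\). If \(\tilde x=\ell_j\), the tie-breaking rule therefore gives \(\mathbf s\) and \(\mathbf s'\) the same load vector, and (P8) follows from~\eqref{eq:basic}. Property (P9) holds because \(\Psi_{\tilde x}\) and \(\Psi_{\ell_j}\) differ by at most \(|\tilde x-\ell_j|\) on every assignment.
\qed
\end{proof}

Random perturbation is a standard way to make a minimizer insensitive to small changes of the objective; see Kalai and Vempala~\cite{kalai}. Here the resulting error must be charged to the expected cost of the misreport, which can be very small. Capping the discount at load \(2k\) makes this possible.

\begin{lemma}\label{lem:ic}
\(\mathbb E[c]\le33k\cdot\mathbb E[c']\).
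\end{lemma}
\begin{proof}
Call \(\bm\xi\) \emph{cheap} if \(c'<b_j/(2k)\), where \(j=s'_i\). If \(\bm\xi\) is not cheap, then~\eqref{eq:basic} gives
\begin{equation}\label{eq:notcheap}
c\le\alpha(|x-\ell_j|+b_j)\le\alpha(1+2k)c' .
\end{equation}
Let \(G_z\) be the group that (P7) provides for \(x\). If \(\bm\xi\) is cheap, then \(j\in G_z\) and \(n_j(\mathbf s')>2k\).

We condition on all coordinates of \(\bm\xi\) except \(t=\xi_z\), and prove the bound for the expectation over \(t\). For either report, the objective has the form
\[
\Psi^t(\mathbf r)=\Psi^0(\mathbf r)-t\,\eta b_z\,h(\mathbf r),
\qquad h(\mathbf r)=\sum_{u\in G_z}\min\{n_u(\mathbf r),2k\}.
\]
By (P5), a separated assignment opens at most one facility of \(G_z\), so \(h\le2k\).

If \(t\) is cheap, then \(h(\mathbf s')=2k\). For any larger value of \(\xi_z\), the minimizers under the report \(y\) are then exactly the minimizers at \(t\) that have \(h=2k\). Hence the output is still \(\mathbf s'\). It follows that the set \(I\) of cheap values is either empty or an interval ending at \(1\), and that \(\mathbf s'\) is constant on \(I\). If \(I\) is empty, we are done by~\eqref{eq:notcheap}.

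From now on, \(\mathbf s'\) denotes the constant output on \(I\), and \(j=s_i'\). If \(\tilde x=\ell_j\), we are done by (P8) and~\eqref{eq:notcheap}. Otherwise \(d=|x-\ell_j|\) satisfies
\begin{equation}\label{eq:d}
\frac{b_j}{2k^2}<d<\frac{b_j}{2k}.
\end{equation}
We claim that \(d\le2c'\) for every \(t\in[0,1]\). This is clear on \(I\). For \(t\notin I\), let \(u\) be the facility that the misreport obtains. By~\eqref{eq:d} and~\eqref{eq:lip},
\[
2kd<b_j\le b_u+|x-\ell_u|+d\le(2k+1)c'+d,
\]
which proves the claim. We now split \(I\) according to the truthful output \(\mathbf s\).

\textbf{Case 1.} \(t\in I\) and \(h(\mathbf s)\ge k\). Some facility of \(G_z\) has load at least \(k\) in \(\mathbf s\), and it is within distance \(6b_z/k\) of \(\ell_j\). By (P5) and~\eqref{eq:d}, we have \(b_z<2k^2d/0.97\). So~\eqref{eq:basic} gives
\[
c\le\alpha\Bigl(d+\frac{6b_z}{k}+\frac{1.03b_z}{k}\Bigr)\le15\alpha kd\le15\alpha kc' .
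\]

\textbf{Case 2.} \(t\in I\) and \(h(\mathbf s)<k\). Take any \(t_0\in I\) with \(t_0\le t\). The optimality of \(\mathbf s\) at \(t\), and (P9) at \(t_0\), give
\[
\Psi^t_{\tilde x}(\mathbf s)\le\Psi^t_{\tilde x}(\mathbf s'),
\qquad
\Psi^{t_0}_{\tilde x}(\mathbf s')\le\Psi^{t_0}_{\tilde x}(\mathbf s)+2|\tilde x-\ell_j| .
\]
By (P4) and~\eqref{eq:d}, we have \(|\tilde x-\ell_j|\le d+\eta(b_j+d)\le4d\). Adding the two inequalities yields
\[
(t-t_0)\,\eta b_z\,\bigl(2k-h(\mathbf s)\bigr)\le8d ,
\]
so \(t-t_0\le8kd/b_z\). Thus every \(t\) in this case is within \(8kd/b_z\) of \(\inf I\), and the case has probability at most \(8kd/b_z\). By~\eqref{eq:basic}, we always have \(c\le\alpha(d+b_j)\le1.04\alpha b_z\). The contribution of this case to \(\mathbb E[c]\) is therefore at most \(8.4\alpha kd\), which by the claim is at most \(17\alpha k\,\mathbb E[c']\).

Outside Case 2 we have \(c\le15\alpha kc'\) pointwise. Altogether, \(\mathbb E[c]\le32\alpha k\,\mathbb E[c']\le33k\,\mathbb E[c']\).
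\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ub}]
Take \(k=\max\{100,\lceil15/\sqrt\varepsilon\rceil\}\). Then \(209\eta\le\varepsilon\) and \(k=O(1/\sqrt\varepsilon)\). Lemmas~\ref{lem:stable} and~\ref{lem:ic} give the randomized mechanism.

For the deterministic one, fix \(\bm\xi=\mathbf 0\). Lemma~\ref{lem:stable} still applies. Let \(j=s_i'\). If \(\tilde x=\ell_j\), then \(c\le\alpha c'\) by (P8). Otherwise \(b_j<2k^2|x-\ell_j|\), and~\eqref{eq:basic} gives \(c\le\alpha(1+2k^2)c'\).
\qed
\end{proof}

\subsection{Deterministic Mechanisms for the Two Extremes}
For exact equilibria, all selection rules have the same incentive ratio up to a constant factor.

\begin{proposition}\label{prop:exact}
Every \(1\)-stable mechanism, including the equilibrium algorithm of~\cite{ma}, has incentive ratio between \(n/10400\) and \(n\).
\end{proposition}
\begin{proof}
The lower bound is Theorem~\ref{thm:lb1}. By~\eqref{eq:basic}, a truthful agent pays at most her stand-alone cost. In any assignment she pays at least \(\min_j(|x_i-\ell_j|+b_j/n)\), which is at least \(1/n\) times that cost.
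\qed
\end{proof}

For large \(\varepsilon\), it is enough to keep facilities so far apart that shares hardly affect the choice between them.

\begin{definition}[sparse mechanism]
Scan the facilities in nondecreasing order of building cost, and keep \(j\) unless a facility kept earlier is within distance \(\varepsilon b_j\) of it. Assign each agent \(i\) to the kept facility \(j\) that minimizes \(|x_i-\ell_j|+b_j\), breaking ties by facility index.
\end{definition}

This mechanism is deterministic. It is also anonymous, in the sense that permuting the reports permutes the assignment.

\begin{proposition}[\(\clubsuit\)]\label{prop:sparse}
For \(\varepsilon\ge2\), the sparse mechanism is \((1+\varepsilon)\)-stable and \(\bigl(1+\frac2{\varepsilon-1}\bigr)\)-strategyproof. Its social cost is at most \((1+\varepsilon)n\) times the optimum.
\end{proposition}

For \(0<\delta\le2\), the choice \(\varepsilon=1+2/\delta\) gives incentive ratio at most \(1+\delta\) and approximation ratio at most \((2+2/\delta)n\).

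\begin{proof}[of Theorem~\ref{thm:main}]
Let \(\mu=\min\{n,1/\sqrt\varepsilon,1/\varepsilon\}\), and write \(\Gamma=\Gamma(n,\varepsilon)\).

If \(\varepsilon\ge1\), then \(\mu=1/\varepsilon\). Theorem~\ref{thm:lb2} gives \(\Gamma-1\ge\mu/60\). For \(\varepsilon\ge2\), Proposition~\ref{prop:sparse} gives \(\Gamma-1\le4\mu\). For \(1\le\varepsilon<2\), Theorem~\ref{thm:ub} gives \(\Gamma=O(1)=O(\mu)\).

If \(\varepsilon<1\), then \(\mu=\min\{n,1/\sqrt\varepsilon\}\). Theorems~\ref{thm:lb1} and~\ref{thm:lb2} give \(\Gamma-1\ge\max\{\mu/10400-1,\,1/60\}=\Omega(\mu)\). Proposition~\ref{prop:exact} and Theorem~\ref{thm:ub} give \(\Gamma=O(\mu)\).
\qed
\end{proof}

\section{Conclusions}
We have determined, up to constant factors, how manipulable a randomized mechanism for the one-dimensional FAG-FCS must be if it always outputs an approximate equilibrium. Exact equilibria are easy to compute, but every way of selecting them has incentive ratio \(\Theta(n)\). Any fixed \(\varepsilon>0\) removes the dependence on \(n\), and no finite \(\varepsilon\) removes the incentive to misreport.

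For deterministic mechanisms a gap remains when \(0<\varepsilon<1\). Their best incentive ratio lies between \(\Omega(\min\{n,1/\sqrt\varepsilon\})\) and \(O(\min\{n,1/\varepsilon\})\). We also do not know whether the bound \(O(1/\sqrt\varepsilon)\) holds in general metric spaces, where groups can overlap more than (P6) allows. Finally, our mechanisms were not designed for the social cost. It is open whether the same trade-off is compatible with a logarithmic approximation ratio, such as the equilibrium algorithm of~\cite{ma} achieves.

\clearpage
\appendix
\section{Appendix: Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:gap}}
\begin{proof}
Adding an agent \(a'\ne a\) to \(U\) raises the load of one odd facility by one and lowers the load of one even facility by one. If the odd facility is an endpoint of \(a\)'s gap, the share that \(a\) would pay there falls. If the even facility is an endpoint of \(a\)'s gap, the share that \(a\) would pay there rises. Either change increases \(D_a\), and nothing else affects it. So \(D_a\) is nondecreasing.

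A facility \(j\in\{2,3,4,5\}\) used by \(a\) has load between \(M+1\) and \(M+T=1.1M\). Hence, if the gaps of \(a\) and \(a'\) have only the endpoint \(j\) in common, adding \(a'\) increases \(D_a\) by \(b_j/(h(h+1))\) for some \(h\) with \(M<h<h+1\le1.1M\). This increase lies in
\begin{equation}\label{eq:step}
\Bigl[\frac{b_j}{1.21M^2},\ \frac{b_j}{M^2}\Bigr].
\end{equation}

Let \(E_a\) be the set of agents in \(a\)'s forest who precede her in the forward postorder and are not her descendants. Let \(\mathrm{desc}(a)\) and \(\mathrm{anc}(a)\) be her proper descendants and ancestors. The definition of the two orders gives
\begin{align*}
a\in P:\quad & U_a^+=E_a\cup\mathrm{desc}(a)\cup\{p\},\\
& U_a^-=E_a\cup\mathrm{anc}(a);\\
a\in Q:\quad & U_a^+=(E_a\cup P\cup\{p\})\cup\mathrm{desc}(a)\cup\{q\},\\
& U_a^-=(E_a\cup P\cup\{p\})\cup\mathrm{anc}(a).
\end{align*}

Let \(a\in P\) be in gap \(g\). We compare both sets with their intersection. The only members of \(U_a^+\setminus U_a^-\) whose gaps touch gap \(g\) are the children of \(a\), or \(p\) if \(a\) is a leaf. Their gap has only facility \(g\) in common with hers. The only member of \(U_a^-\setminus U_a^+\) whose gap touches gap \(g\) is the parent of \(a\), if she has one. That gap has only facility \(g+1\) in common with hers. By~\eqref{eq:step}, we obtain the following lower bounds.
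\begin{center}
\begin{tabular}{c@{\qquad}l}
\toprule
\(g\) & lower bound on \(M^2\bigl(D_a(U_a^+)-D_a(U_a^-)\bigr)\)\\
\midrule
2 & \(0.3/1.21-0.2>0.04\)\\
3 & \(2\cdot0.2/1.21-0.2>0.13\)\\
4 & \(2\cdot0.2/1.21-0.3>0.03\)\\
5 & \(0.3/1.21>0.24\)\\
\bottomrule
\end{tabular}
\end{center}
For \(a\in Q\) the same computation applies with \(q\) in place of \(p\) and facility \(7-j\) in place of \(j\), because \(b_j=b_{7-j}\) for \(j\in[6]\).

Finally, \(D_a(U_a^\pm)\) is the difference of two shares, and we check that both lie in \([0,1/2]\). This is clear at facilities \(2,\dots,5\). A tree agent who can use facility \(6\) is a root of \(P\). Then \(q\notin U_a^\pm\), so \(q\) also uses facility \(6\). A tree agent who can use facility \(1\) is a root of \(Q\). Then \(p\in U_a^\pm\), so \(p\) also uses facility \(1\).
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cascade}}
\begin{proof}
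Note that \(M\ge180\). Consider a \((1+\varepsilon)\)-PNE of \(\mathbf y\).

By~\eqref{eq:basic}, an anchor at one of the facilities \(2,\dots,5\) pays at most \(0.3(1+\varepsilon)<1\), and an anchor at facility \(7\) pays at most \(1+\varepsilon<6\). So every anchor uses the facility at her own position. Every gap has an endpoint in \(\{2,\dots,5\}\), and thus a mobile agent pays at most \((1+\varepsilon)(1+0.3/M)<5/4\). Every facility that is not an endpoint of her gap is at distance at least \(5/4\) from her. Therefore the assignment is \(\mathbf s^U\) for some \(U\subseteq A\).

To prove (P1), let \(p\) be at position \(1\). Facility \(1\) costs her at most \(1-1/M\), and facility \(2\) costs her more than \(1\). Since \((1+\varepsilon)(1-1/M)<1\), she uses facility \(1\). In the same way, \(q\) uses facility \(6\) when she is at position \(6\).

For (P2) and (P3) we use two implications:
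\begin{align}
U_a^+\subseteq U\ &\Longrightarrow\ a\in U, \label{eq:up}\\
U\setminus\{a\}\subseteq U_a^-\ &\Longrightarrow\ a\notin U. \label{eq:down}
\end{align}

First let \(a\) be a tree agent. With the others fixed, her cost at the even endpoint minus her cost at the odd endpoint equals \(D_a(U\setminus\{a\})-\theta_a\). By Lemma~\ref{lem:gap}, this is greater than \(0.015/M^2\) under the hypothesis of~\eqref{eq:up}, and less than \(-0.015/M^2\) under the hypothesis of~\eqref{eq:down}. Both costs are less than \(2\). So in a \((1+\varepsilon)\)-PNE her cost exceeds her cost at the other endpoint by at most \(2\varepsilon\le0.01/M^2\). Both implications follow.

Next,~\eqref{eq:up} holds for \(a=q\) when \(\mathbf y\ne\mathbf x^q\). Indeed, \(U_q^+=\{p\}\cup P\), so under the hypothesis all roots of \(P\) use facility \(5\). At facility \(6\), agent \(q\) would be alone and would pay \(1/M+b_6=1\). At facility \(5\) she would pay at most \(1-0.7/M\), and \((1+\varepsilon)(1-0.7/M)<1\). Hence \(q\in U\).

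Likewise,~\eqref{eq:down} holds for \(a=p\) when \(\mathbf y\ne\mathbf x^p\). Here \(U_p^-=P\), so under the hypothesis all roots of \(Q\) use facility \(2\). Agent \(p\) would be alone at facility \(1\), and the same comparison gives \(p\notin U\).

Now (P2) follows from~\eqref{eq:up} by induction along \(\prec_+\), whose first element is \(p\). For (P3), observe that if no predecessor of \(a\) in \(\prec_-\) lies in \(U\), then \(U\setminus\{a\}\subseteq U_a^-\). So (P3) follows from~\eqref{eq:down} by induction along \(\prec_-\), whose first element is \(q\).
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:two}}
\begin{proof}
For a reported profile, let \(u\) be the probability that agent \(1\) is assigned to the right facility, let \(v\) be the probability that agent \(2\) is assigned to the left facility, and let \(\pi\) be the probability that they are assigned to different facilities. Then
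\begin{equation}\label{eq:uvpi}
u+v+\pi\ge1 .
\end{equation}
Each agent's expected share is \(1+\pi\). If agent \(1\) is truly at \(-1/4\), her expected cost is \(L+3/4+(u/2+\pi)\). If agent \(2\) is truly at \(1/4\), her expected cost is \(L+3/4+(v/2+\pi)\). These costs are at most \(L+3\). So a misreport saves either agent at most \(\sigma=(\gamma-1)(L+3)\).

At the profile \((-L,-L)\), each agent is sent to the right with probability at most \(\lambda\). Hence \(\pi\le2\lambda\), and \(v/2+\pi\le1/2+2\lambda\).

At the profile \((-L,1/4)\), agent \(2\) could report \(-L\), so \(v/2+\pi\le1/2+2\lambda+\sigma\). Here \(u\le\lambda\), and thus \(v\ge1-\lambda-\pi\) by~\eqref{eq:uvpi}. Substituting gives \(\pi\le5\lambda+2\sigma\). Therefore \(u/2+\pi\le5.5\lambda+2\sigma\) at this profile.

At the profile \((-1/4,1/4)\), agent \(1\) could report \(-L\), so \(u/2+\pi\le5.5\lambda+3\sigma\). The mirrored argument, through the profiles \((L,L)\) and \((-1/4,L)\), gives \(v/2+\pi\le5.5\lambda+3\sigma\). Adding the two bounds and using~\eqref{eq:uvpi},
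\[
\frac12\le\frac{u+v}{2}+2\pi\le11\lambda+6\sigma .
\]
Thus \(\sigma\ge(1-22\lambda)/12\).
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:geo}}
\begin{proof}
We repeatedly use \(|b_j-b_u|\le|\ell_j-\ell_u|\) for \(j,u\in F\), which follows from~\eqref{eq:lip}.

To prove (P4), suppose that \(x\) is rounded to \(\ell_w\), and let \(e=|x-\ell_w|\). Then \(e\le\eta b_w/2\le\frac\eta2(b_j+|x-\ell_j|+e)\), and rearranging gives the bound.

To prove (P5), note that \(|b_j-b_z|\le3b_z/k\le0.03b_z\) for \(j\in G_z\). Two members of \(G_z\) are within distance \(0.06b_z\), which is less than \(0.97b_z/10\).

To prove (P6), fix \(j\) and consider the \(z\in Z\) with \(j\in G_z\). They satisfy \(b_j/1.03\le b_z\le b_j/0.97\). So they lie in an interval of length \(6b_j/(0.97k)\), and any two of them are more than \(b_j/(1.03k)\) apart. Since \(6\cdot1.03/0.97<7\), there are at most seven.

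To prove (P7), first observe that if \(j,u\in F\) satisfy \(|\ell_j-\ell_u|\le\max\{b_j,b_u\}/k\), then
\begin{equation}\label{eq:close}
\max\{b_j,b_u\}\le\frac{k}{k-1}\,b_u
\qquad\text{and}\qquad
|\ell_j-\ell_u|\le\frac{b_u}{k-1}.
\end{equation}
Let \(S=\{j\in F:|x-\ell_j|<b_j/(2k)\}\). If \(S\) is empty, any group will do. Otherwise pick \(u\in S\). Since \(Z\) is maximal, some \(z\in Z\), possibly \(u\) itself, has \(|\ell_u-\ell_z|\le\max\{b_u,b_z\}/k\). Every \(j\in S\) has \(|\ell_j-\ell_u|\le\max\{b_j,b_u\}/k\). Applying~\eqref{eq:close} to both pairs gives
\[
|\ell_j-\ell_z|\le\frac{b_u+b_z}{k-1}\le\Bigl(\frac{k}{(k-1)^2}+\frac1{k-1}\Bigr)b_z\le\frac{3b_z}{k}.
\]
So \(S\subseteq G_z\).
\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}
\begin{proof}
Let \(\mathbf s\) be the output. Consider an agent \(i\) with report \(x\) and facility \(j=s_i\). Write \(C(u)=c_i(x,(u,\mathbf s_{-i}))\), so that her current cost is \(C(j)\). We distinguish three cases for a facility \(u\ne j\).

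\textbf{Case 1.} \((u,\mathbf s_{-i})\) is separated. This includes every open \(u\). The move loses a discount of at most \(\omega_j\) at \(j\) and loses none at \(u\). Rounding changes each of her two distances by at most \(|x-\tilde x|\). Since \(\mathbf s\) minimizes \(\Psi\), the potential property and (P4) give
\[
C(j)\le C(u)+\omega_j+2|x-\tilde x|\le C(u)+10\eta b_j+2\eta C(j).
\]
If \(u\) is open in \(\mathbf s\), it does not conflict with \(j\), so \(b_j<10|\ell_j-\ell_u|\le10(C(j)+C(u))\). If \(u\) is closed, then \(C(u)=|x-\ell_u|+b_u\), and~\eqref{eq:lip} gives \(b_j\le b_u+|\ell_j-\ell_u|\le C(j)+C(u)\). Either way,
\[
C(j)\le C(u)+102\eta\bigl(C(j)+C(u)\bigr).
\]
As \(\eta\le10^{-4}\), this implies \(C(j)\le(1+207\eta)C(u)\).

\textbf{Case 2.} \(u\in F\), but \((u,\mathbf s_{-i})\) is not separated. Then \(u\) is closed in \(\mathbf s\), and it conflicts with a facility \(v\) that is used by an agent other than \(i\). The conflict and~\eqref{eq:lip} imply \(\max\{b_u,b_v\}\le10b_u/9\) and \(|\ell_u-\ell_v|\le b_u/9\). Hence
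\[
C(v)\le|x-\ell_v|+\frac{b_v}{2}\le|x-\ell_u|+\frac{b_u}{9}+\frac{5b_u}{9}<C(u).
\]
Either \(v=j\), or Case 1 applies to \(v\). So again \(C(j)\le(1+207\eta)C(u)\).

\textbf{Case 3.} \(u\notin F\). Then \(u\) is closed. By~\eqref{eq:cover}, some \(v\in F\) has \(C(v)\le|x-\ell_v|+b_v\le(1+\eta)C(u)\). Either \(v=j\), or one of the previous cases applies to \(v\). Thus \(C(j)\le(1+207\eta)(1+\eta)C(u)\le(1+209\eta)C(u)\).

It remains to compute the output. The sets \(F\), \(Z\) and \(G_z\) are found greedily. As in~\cite{ma}, we sort the agents and split them into consecutive blocks, which are served by facilities of \(F\) from left to right. Every load vector has an optimal assignment of this form. If no two consecutive open facilities conflict, then each open \(j\) is farther than \(b_j/10\) from every other open facility, so the assignment is separated.

The objective is a sum over the blocks. We may therefore use a dynamic program whose state is the number of agents served so far together with the last open facility. It has \(O(nm)\) states and \(O(n^2m^2)\) transitions. Each state stores the lexicographically smallest pair consisting of an objective value and a load vector. This order is preserved under addition, so the program returns the load vector required by Definition~\ref{def:mech}.
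\qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sparse}}
\begin{proof}
Distinct kept facilities \(j,u\) satisfy \(|\ell_j-\ell_u|>\varepsilon\max\{b_j,b_u\}\). Consider a truthful agent at \(x\) who is assigned to \(j\) and has cost \(c\). For every kept \(u\),
\begin{equation}\label{eq:kept}
c\le|x-\ell_j|+b_j\le|x-\ell_u|+b_u .
\end{equation}
If \(u\ne j\), then \(\varepsilon b_u<|x-\ell_j|+|x-\ell_u|\le2|x-\ell_u|+b_u\). Together with~\eqref{eq:kept}, this gives
\begin{equation}\label{eq:other}
c\le\Bigl(1+\frac2{\varepsilon-1}\Bigr)|x-\ell_u| .
\end{equation}

Her report does not affect the facilities of the other agents. A misreport therefore either leaves the assignment unchanged or sends her to another kept facility. So~\eqref{eq:other} bounds the incentive ratio.

For stability, note that \(1+2/(\varepsilon-1)\le1+\varepsilon\) when \(\varepsilon\ge2\). Thus~\eqref{eq:other} covers moves to kept facilities. A discarded facility \(w\) is closed, and some kept \(u\) has \(b_u\le b_w\) and \(|\ell_u-\ell_w|\le\varepsilon b_w\). By~\eqref{eq:kept}, we have \(c\le|x-\ell_w|+(1+\varepsilon)b_w\), which covers the move to \(w\).

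Finally, let \(\mathbf s^*\) minimize the social cost. By~\eqref{eq:basic}, each agent \(i\) pays at most \((1+\varepsilon)(|x_i-\ell_{s_i^*}|+b_{s_i^*})\le(1+\varepsilon)\,n\,c_i(x_i,\mathbf s^*)\). Summing over the agents gives the approximation ratio.
\qed
\end{proof}

\end{document}
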